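# Real-Data and Uplink-Energy Limits of Nonconvex Federated Learning with a Pre-Trained Generator of Bounded KL Divergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pre-trained generators are used to offset scarce data in wireless federated learning (FL). We study how much real data and uplink energy remain necessary when the generator is imperfect. Losses are nonnegative, continuously differentiable and possibly nonconvex, with gradients bounded by $G$. The real distribution has Kullback–Leibler (KL) divergence at most a known $K$ from the generated one. Server computation and the downlink are free.

We prove that $\tilde O((1+\sqrt K)G^2/\varepsilon^2)$ real samples suffice to reach a root-mean-square population gradient of $\varepsilon$, whatever the model size and smoothness. For fixed $K$ this is optimal up to logarithms, and it improves on the known dimension-free order $\varepsilon^{-3}$. For i.i.d. data above this sample size, large models and $K\ge100\varepsilon^2/G^2$, we determine the minimum uplink energy over Gaussian links with outages up to absolute constants. For such models and $K$, the sample bound is also nearly optimal in $K$ under concentrated differential privacy. Without privacy, the best dependence on large $K$ is left open.

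## I. Introduction

Edge devices collect few samples and have little energy to spend on training. Hou *et al.* [1] address both constraints with FedDPQ, which fills local datasets from a pre-trained diffusion model and tunes this augmentation together with pruning, quantization and power control. Their premise is that generated data can stand in for real data and thereby save energy.

The convergence bound in [1] does not quantify this premise. It concerns the loss on the mixed dataset, and the quality of the generator does not appear in it. A guarantee on the real distribution faces two obstacles. First, mixing in a fixed fraction of imperfect data creates a permanent bias. Second, removing that bias requires consulting the same real samples many times, and a large nonconvex model can overfit them.

We overcome both obstacles with a protocol that we call *cascaded reweighting*. The base station (BS) trains on reweighted synthetic data. One group of real samples adjusts the weights and is allowed to be overfitted by a constant amount. A second group learns to correct the first, a third corrects the second, and so on. Each group has less to learn than its predecessor, so it can be observed through more noise and is overfitted less.

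Our contributions are as follows. They assume nonnegative, continuously differentiable losses with gradients bounded by $G$, a known bound $K$ on the generator's KL divergence, and free BS computation and downlink.

- **Real data.** A root-mean-square population gradient of $\varepsilon$ is attainable with $\tilde O((1+\sqrt K)G^2/\varepsilon^2)$ real samples (Theorem 1). Order $G^2/\varepsilon^2$ samples are necessary once $K\ge100\varepsilon^2/G^2$ (Theorem 2). Thus, for fixed $K$, nonconvex training needs essentially as much data as mean estimation.

- **Energy.** Suppose that $U$ devices hold $b$ i.i.d. samples each and together meet this sample bound. For large models and $K\ge100\varepsilon^2/G^2$, the minimum uplink energy over Gaussian links is
$$\Theta\!\left(\frac{N_0}{(1-q)A}\cdot\frac{KG^2}{\varepsilon^2}\Big(1+\frac{G^2}{b\varepsilon^2}\Big)\right).$$
Here $N_0$ is the noise variance and $q$ is the outage probability. The gain $A$ equals $1$ for orthogonal access and $U$ for over-the-air aggregation (Corollary 1).

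- **Privacy and implementation.** For the same models and $K$, the sample bound is nearly optimal in both $K$ and $\varepsilon$ under concentrated differential privacy (Corollary 2). If the density ratio is at most $B$ and the losses are smooth and bounded at the origin, a polynomial-time version uses $\tilde O(\sqrt B\,G^2/\varepsilon^2)$ real samples (Theorem 3).

Section II reviews earlier work, and Section III gives the model and protocol. Section IV states the bounds, Section V gives the polynomial-time version, and Section VI concludes. Proofs are in the appendices. Tildes hide powers of $\log(G/\varepsilon)$.

## II. Related Literature

Generative augmentation is optimized jointly with radio resources in [1], [2]. Recent statistical analyses of synthetic data include classification under a bounded density ratio [3] and linear regression [4].

For smooth nonconvex losses, stochastic gradient descent (SGD) uses $O(\varepsilon^{-4})$ samples [5] and SPIDER uses $O(\varepsilon^{-3})$ [6]. These orders are optimal for gradient evaluations [7]. Those lower bounds do not conflict with our result, which counts distinct real samples. The dimension-free order $\tilde O(\varepsilon^{-2})$ is known for convex losses [8]. The private rates in [9] for general nonconvex losses depend on the dimension and contain an $n^{-1/3}$ term. Livni [10] studies the cost of keeping reused gradients accurate.

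The closest techniques come from private query release and adaptive data analysis. Our update of the generator is a vector form of private multiplicative weights [11], started from a public distribution as in [12]. Feldman [13] solves search problems by repeatedly testing the solution of a multiplicative-weights model. Dimension-free private release of one vector mean appears in [14].

Combined with the transfer theorems of [15], [16], private multiplicative weights answers scalar population queries with $\tilde O(\sqrt K/\varepsilon^3)$ samples, where $K$ is the logarithm of the domain size. That order is optimal for mechanisms that are accurate on both the sample and the population [17]. Our analysis uses the posterior of the sample given the transcript, an idea of Jung *et al.* [18]. The new step is to *learn and cancel* the difference between this posterior and the population. This saves a factor $1/\varepsilon$, and it does not require accuracy on the unweighted sample.

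Our converse applies established tools: the van Trees inequality [19] and bounds on Fisher information by mutual information [20], [21]. Its privacy part is a version of the fingerprinting bound for mean estimation [22].

## III. System Model

### A. Real Data and Generator

The devices hold independent samples $z_1,\dots,z_n$ in a standard Borel space. Write $\nu[h]=\int h\,d\nu$. The real distribution $P$ is unknown, and the population loss is
$$F(w)=P[f(w,\cdot)],\qquad w\in\mathbb R^V.$$
The BS knows $f$ and the distribution $Q$ of the generator. It must output $\hat w$ with
$$\mathbb E\|\nabla F(\hat w)\|^2\le\varepsilon^2. \tag{1}$$
Throughout, $0<\varepsilon\le G/20$.

As in [1], the BS is not charged for energy, so we run the generator there. Until Section V, the BS may compute arbitrary expectations under $Q$.

### B. Uplink with Transmission Outage

In each slot, device $u$ sends a real number $x_u$ at energy cost $x_u^2$. With probability $q<1$ the slot is erased, and the BS knows this. Otherwise the BS receives $\sum_u x_u$ plus Gaussian noise of variance $N_0$. Erasures and noise are independent across slots and independent of the inputs. We consider two access modes:

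- **Orthogonal access ($A=1$).** The BS assigns each slot to one device.
- **Over-the-air aggregation ($A=U$).** All $U$ devices may transmit together.

Protocols may be randomized and interactive, with any almost surely finite number of slots. The downlink is noiseless and free. Any method of pruning, quantization, coding or power control is therefore allowed.

### C. FL with Cascaded Reweighting

Split the sample indices in advance into groups $S_1,\dots,S_R$ of sizes $m_1,\dots,m_R$. In round $t$, the BS holds a distribution $Q_t$ and positive correction functions $c_{2,t},\dots,c_{R,t}$ on the sample space. Initially $Q_1=Q$ and $c_{j,1}\equiv1$. Given the model $w_t$, define
$$g_{j,t}(z)=\frac{\nabla f(w_t,z)}{G}\prod_{l>j}c_{l,t}(z),\qquad 1\le j\le R.$$
In particular, $g_{j-1,t}=c_{j,t}\,g_{j,t}$. Let $\operatorname{clip}_a$ denote projection onto $[1-a,1+a]$. Each round $t=1,\dots,T$ has three steps.

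**Step 1.** The BS trains on the reweighted synthetic loss $Q_t[f(w,\cdot)\prod_{l\ge2}c_{l,t}]$. It broadcasts a model $w_t$ with
$$\|Q_t[g_{1,t}]\|\le\alpha. \tag{2}$$

**Step 2.** For every group, the BS obtains
$$y_{j,t}=s_{j,t}+\sigma_j\xi_{j,t},\qquad s_{j,t}=\frac1{m_j}\sum_{i\in S_j}g_{j,t}(z_i), \tag{3}$$
where the $\xi_{j,t}$ are independent $\mathcal N(0,I_V)$ vectors. The channel supplies this noise (Appendix D).

**Step 3.** The BS broadcasts the vectors $y_{j,t}$ and updates
$$dQ_{t+1}\propto \exp\big(\eta_1\langle y_{1,t},g_{1,t}\rangle\big)\,dQ_t, \tag{4}$$
$$c_{j,t+1}=\operatorname{clip}_{2a_{j-1}}\big(c_{j,t}+\eta_j\langle y_{j,t}-y_{j-1,t},\,g_{j,t}\rangle\big),\qquad j\ge2. \tag{5}$$

The output $\hat w$ is drawn uniformly from $w_1,\dots,w_T$. A device applies (5) only to its own samples, which takes one gradient per sample per round.

## IV. Convergence Analysis and Problem Formulation

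### A. Basic Assumptions

**Assumption 1.** The loss $f$ is nonnegative, measurable and continuously differentiable in $w$, with $\|\nabla f\|\le G$. The function $f(0,\cdot)$ is integrable under $P$ and $Q$.

**Assumption 2.** $\mathrm{KL}(P\|Q)\le K$ for a known $K>0$.

**Assumption 3.** The group sizes satisfy $m_1\ge n/4$ and $m_j\ge n/(4R)$. Within each group, the average of the sample distributions is $P$.

Assumption 3 can be met for i.i.d. data. It also covers arbitrarily different device distributions, provided that each device contributes to each group in proportion to its dataset size. Assumption 2 then concerns only the global mixture.

Under Assumption 1, the objective in Step 1 is nonnegative and continuously differentiable. Its gradient norm therefore has infimum zero. Hence (2) can be met measurably by searching a countable dense set.

### B. Convergence Analysis

Set
$$\alpha=\frac{\varepsilon}{17G},\qquad R=1+\Big\lceil\log_2\frac1\alpha\Big\rceil,\qquad T=\Big\lceil\frac{1+K}{\alpha^2}\Big\rceil,$$
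$$\mu_j=2^{1-j}\frac{16\sqrt K}{n\alpha^2},\qquad a_j=9\sqrt R\,\mu_j,\qquad \sigma_1=\alpha^2\sqrt{\frac TK},\qquad \eta_1=\frac{K}{4T\alpha^2}.$$
For $j\ge2$, set
$$\sigma_j=2^{j-1}R\,\sigma_1,\qquad \eta_j=\min\Big\{\frac18,\frac{a_{j-1}}{\sigma_j\sqrt T}\Big\}.$$
We require
$$n\ge 2400\,\alpha^{-2}\big(\sqrt{KR}+R^{7/2}\big). \tag{6}$$
Substitution gives
$$a_1\le\frac1{16},\qquad \mu_1^2\le K,\qquad \frac{4\sqrt T}{m_j\sigma_j}\le\mu_j,\qquad \frac{a_{j-1}\sigma_j}{\sqrt T}=\frac{288R^{3/2}}n\le\frac{\alpha^2}{R^2}. \tag{7}$$
Since $\sum_j a_j\le1/8$, we always have $\|g_{j,t}\|\le e^{1/4}\le2$.

Let $\Pi$ be the transcript, consisting of the BS's randomness and all the $y_{j,t}$. It determines every function $g_{j,t}$. Let $z\sim P$ be independent of everything else. For a sequence of random vectors, write
$$\|v\|_T=\Big(\frac1T\sum_{t=1}^T\mathbb E\|v_t\|^2\Big)^{1/2}.$$

The following lemmas assume (6) and Assumptions 1 and 3. The first says that, given the transcript, each group behaves on average like a mild reweighting of $P$.

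**Lemma 1.** For each $j$ there is a positive function $r_j=r_j(\Pi,z)$ such that $r_jP$ is the average over $i\in S_j$ of the conditional laws of $z_i$ given $\Pi$. With $\bar r_j=\operatorname{clip}_{a_j}(r_j)$,
$$\mathbb E[r_j\mid z]=1,\qquad \mathbb E[r_j\ln r_j]\le\mu_j^2,$$
$$\|r_j-1\|_{L^2}\le a_j,\qquad \|r_j-\bar r_j\|_{L^2}\le\alpha a_j.$$

*Proof:* See Appendix A. ∎

The second lemma is the central step. The ideal value of $c_{j,t}$ is $r_j/r_{j-1}$. This ratio is defined only after training has ended, but a regret bound can still use it as a comparator.

**Lemma 2.** For any rule that chooses $w_t$ from the past transcript,
$$\sum_{j=2}^R\|s_j-s_{j-1}\|_T\le10\alpha.$$

*Proof:* See Appendix B. ∎

**Lemma 3.** Under Assumption 2 and condition (2), $\|s_1\|_T\le6\alpha$.

*Proof:* See Appendix C. ∎

**Theorem 1.** Under Assumptions 1–3 and condition (6), cascaded reweighting satisfies (1). It uses $O((1+K)G^2/\varepsilon^2)$ rounds, and the number of real samples it requires is
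$$O\!\left(\frac{G^2}{\varepsilon^2}\Big(\sqrt{K\log(G/\varepsilon)}+\log^{7/2}(G/\varepsilon)\Big)\right).$$

*Proof:* Lemmas 2 and 3 give
$$\|s_j\|_T\le16\alpha\qquad\text{for all }j. \tag{8}$$
We have $\nabla F(w_t)/G=P[g_{R,t}]$ and $\|g_{R,t}\|\le1$. By Lemma 1, $\mathbb E[s_{R,t}\mid\Pi]=P[r_R\,g_{R,t}]$. Therefore
$$\|\nabla F(w_t)\|/G\le\big\|\mathbb E[s_{R,t}\mid\Pi]\big\|+P[|r_R-1|].$$
By the inequalities of Minkowski and Jensen, the root mean square of the left side is at most $\|s_R\|_T+a_R$. Since $a_R\le2^{1-R}\le\alpha$, this is at most $17\alpha=\varepsilon/G$. ∎

With a single group, the last step would require $\mu_1=O(\alpha)$, and hence $n$ of order $\sqrt K/\alpha^3$. The cascade needs only $a_1\le1/16$.

### C. Energy Consumption Analysis

For the rest of this section, each of the $U$ devices holds $b$ samples drawn i.i.d. from $P$, so $n=Ub$. Let $\mathcal E$ be the expected uplink energy, summed over all devices and slots.

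**Lemma 4.** Under Assumptions 1 and 2 and condition (6), the groups can be chosen so that Assumption 3 holds and, in either access mode,
$$\mathcal E=O\!\left(\frac{N_0}{(1-q)A}\cdot\frac{KG^2}{\varepsilon^2}\Big(1+\frac{G^2}{b\varepsilon^2}\Big)\right).$$

*Proof:* See Appendix D. ∎

### D. Problem Formulation

We minimize energy over all protocols:
$$\mathcal P1:\qquad \mathcal E^*=\sup_{f,Q}\ \inf_{\text{protocol}}\ \sup_{P}\ \mathcal E\qquad\text{subject to (1) for every }P.$$
Here $f$, $Q$ and $P$ range over Assumptions 1 and 2.

Call a protocol *$\mu$-private* if replacing one sample changes its output law by at most $\lambda\mu^2/2$ in Rényi divergence of every order $\lambda>1$. This is zero-concentrated differential privacy with parameter $\mu^2/2$ [23].

**Theorem 2.** Suppose that
$$D=\min\big\{V,\lfloor KG^2/(100\varepsilon^2)\rfloor\big\}\ge1.$$
There are a generator $Q$ and a smooth convex loss satisfying Assumption 1 with the following property. If a protocol meets (1) for every $P$ in Assumption 2, then, for an absolute constant $c>0$:

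1. $n\ge cG^2/\varepsilon^2$.
2. $\displaystyle\sup_P\mathcal E\ge c\,\frac{N_0D}{(1-q)A}\Big(1+\frac{G^2}{b\varepsilon^2}\Big)$.
3. If the protocol is $\mu$-private, then $n\ge cG\sqrt D/(\mu\varepsilon)$.

*Proof:* See Appendix E. ∎

The bounds meet in the range
$$1\le \frac{KG^2}{100\varepsilon^2}\le V, \tag{9}$$
where $D\ge KG^2/(200\varepsilon^2)$. The left inequality excludes little. If $K\le\varepsilon^2/(8G^2)$, Pinsker's inequality makes the synthetic gradient uniformly $\varepsilon/2$-accurate, so no real data are needed.

**Corollary 1.** For i.i.d. data satisfying (6) and (9),
$$\mathcal E^*=\Theta\!\left(\frac{N_0}{(1-q)A}\cdot\frac{KG^2}{\varepsilon^2}\Big(1+\frac{G^2}{b\varepsilon^2}\Big)\right),$$
with absolute constants.

*Proof:* Combine Theorem 1, Lemma 4 and Theorem 2. ∎

**Corollary 2.** For i.i.d. data and parameters satisfying (9), the least number of real samples is $\tilde\Theta(G^2/\varepsilon^2)$ whenever $K$ is at most polylogarithmic in $G/\varepsilon$. For $\mu$-private protocols with $\mu\le1$, throughout (9), it is
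$$\tilde\Theta\!\left(\frac{G^2}{\varepsilon^2}\Big(1+\frac{\sqrt K}{\mu}\Big)\right).$$

*Proof:* By (A.1) below, the protocol is $\mu_1$-private. Moreover, $\mu_1\le\mu$ once $n\ge16\sqrt K/(\mu\alpha^2)$. Apply Theorems 1 and 2. ∎

This privacy guarantee covers the aggregates (3) and the trained model. It does not cover the individual signals that the BS sees under orthogonal access.

Augmentation in a fixed proportion cannot give these guarantees. In the instance of Appendix E with one coordinate and $\theta=\min\{\sqrt K,1/2\}$, the stationary point for the mixture $(1-\lambda)P+\lambda Q$ has real gradient norm $\lambda G\theta/2$, even with infinite data.

## V. Algorithm Design

Sampling from the tilted distribution (4) may be expensive. When the generator has a bounded density ratio, ordinary synthetic samples are enough.

Suppose that $P\le BQ$ for a known $B\ge1$. Use the parameters of Section IV with $K$ replaced by $B$, and make two changes.

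1. Replace $Q_t$ by the unnormalized measure $c_{1,t}Q$. Start from $c_{1,1}\equiv1$, and obtain $c_{1,t+1}$ by projecting $c_{1,t}+\eta_1\langle y_{1,t},g_{1,t}\rangle$ onto $[0,2B]$.
2. In Step 1, run SGD from the origin on fresh synthetic samples, for enough steps that (2) holds in mean square. Compute the weight of each synthetic sample by replaying the earlier updates on it.

**Theorem 3.** Let Assumptions 1 and 3 hold, and let $P\le BQ$. Suppose that every $f(\cdot,z)$ is $L$-smooth and $f(0,z)\le\Delta$. If (6) holds with $K=B$, the modified protocol satisfies (1). The numbers of generator calls, gradient evaluations and vector operations are polynomial in $n$, $B$, $G/\varepsilon$ and $L\Delta/\varepsilon^2$.

*Proof:* See Appendix F. ∎

## VI. Conclusion

For nonnegative differentiable losses with bounded gradients, a generator at any fixed KL divergence brings the real-data cost of nonconvex training down to $\tilde\Theta(\varepsilon^{-2})$, provided that BS computation is free. For i.i.d. data satisfying (6) and (9), the same protocol uses the least possible uplink energy up to constants.

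Three questions remain. We have not determined the logarithmic factors in the sample bound, or its dependence on large $K$ without privacy. We also do not claim that the devices' $nT$ gradient evaluations are optimal.

## Appendix A: Proof of Lemma 1

Fix $j$, and write $\mu=\mu_j$ and $a=a_j$. Condition throughout on the BS's randomness. For a dataset $S$, the transcript has a positive density $p(\Pi\mid S)$.

Let $S$ and $S'$ differ in one sample of group $j$. Given the same past, the means of $y_{j,t}$ differ by at most $4/m_j$, and all other means agree. Integrate the Gaussian factors from the last round to the first. By (7),
$$\int p(\Pi\mid S')^\lambda\,p(\Pi\mid S)^{1-\lambda}\,d\Pi\le e^{\lambda(\lambda-1)\mu^2/2},\qquad\lambda\notin(0,1). \tag{A.1}$$

Let $P_i$ be the law of $z_i$. Define
$$r^{(i)}(\Pi,z)=\frac{p(\Pi\mid z_i=z)}{p(\Pi)},\qquad r_j=\sum_{i\in S_j}\frac1{m_j}\frac{dP_i}{dP}(z)\,r^{(i)}.$$
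By Assumption 3, this is a convex combination. Bayes' rule identifies $r_jP$ as the average conditional law, and $\mathbb E[r_j\mid z]=1$.

The denominator of $r^{(i)}$ is the average of $p(\Pi\mid S)$ over $S$. The numerator is the same average with $z_i$ replaced by $z$. For $\lambda\notin(0,1)$, the map $(x,y)\mapsto x^\lambda y^{1-\lambda}$ is jointly convex. Hence (A.1) and Jensen's inequality give
$$\mathbb E\,r_j^\lambda\le e^{\lambda(\lambda-1)\mu^2/2}. \tag{A.2}$$
In particular, $\mathbb E[r_j\ln r_j]\le\ln\mathbb E\,r_j^2\le\mu^2$.

Put $k=2R$, $\ell=\sqrt k/(2\mu)$ and $X=|\ln r_j|$. By (7), $\ell\ge k$. Applying (A.2) with $\lambda=\pm2\ell$ gives $\mathbb E e^{2\ell X}\le2e^k$. Also, $|r_j-1|\le Xe^X$ and $X^k\le(k/(e\ell))^ke^{\ell X}$. Therefore
$$\mathbb E|r_j-1|^k\le2(2\mu\sqrt k)^k\le(a/2)^k.$$
This implies $\|r_j-1\|_{L^2}\le a$. Finally,
$$\mathbb E(r_j-\bar r_j)^2\le a^{2-k}\,\mathbb E|r_j-1|^k\le a^24^{-R}\le a^2\alpha^2.\qquad∎$$

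## Appendix B: Proof of Lemma 2

By Lemma 1, every square-integrable vector $v$ determined by $\Pi$ satisfies
$$\mathbb E\big[r_j\langle v,g_{j,t}(z)\rangle\big]=\mathbb E\langle v,s_{j,t}\rangle. \tag{B.1}$$

Fix $j\ge2$, and abbreviate $a=a_{j-1}$, $\sigma=\sigma_j$, $\eta=\eta_j$ and $c_t=c_{j,t}(z)$. Define
$$d_t=s_{j,t}-s_{j-1,t},\qquad v_t=y_{j,t}-y_{j-1,t},\qquad h_t=\langle v_t,g_{j,t}(z)\rangle,$$
and let $x=\|d\|_T$. Then $v_t=d_t+\zeta_t$, where $\zeta_t$ is centered Gaussian with covariance at most $2\sigma^2I$. It is independent of the past, the data and $z$.

*An exact identity.* We have $c_th_t=\langle v_t,g_{j-1,t}(z)\rangle$. Applying (B.1) to groups $j$ and $j-1$ gives
$$\mathbb E\sum_t(r_j-r_{j-1}c_t)h_t=\sum_t\mathbb E\langle v_t,d_t\rangle=Tx^2. \tag{B.2}$$

*Regret.* Let $c^*=\bar r_j/\bar r_{j-1}$. Since $a_j=a/2$ and $a\le1/16$,
$$|c^*-1|\le\frac{3a/2}{1-a}\le2a.$$
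Thus $c^*$ lies in the clipping interval of (5), and
$$(c_{t+1}-c^*)^2\le(c_t+\eta h_t-c^*)^2.$$
Summing gives the online gradient bound [24], valid for every realization:
$$\sum_t(c^*-c_t)h_t\le\frac{2a^2}\eta+\frac\eta2\sum_th_t^2.$$
Multiply by $\bar r_{j-1}\in(0,2]$ and take expectations. Since $\mathbb Eh_t^2\le4\,\mathbb E\|d_t\|^2+8\sigma^2$,
$$\mathbb E\sum_t(\bar r_j-\bar r_{j-1}c_t)h_t\le\frac{4a^2}\eta+\eta T(4x^2+8\sigma^2). \tag{B.3}$$

*Clipping error.* Split $\sum_th_t$ into its $d_t$ part and its $\zeta_t$ part. The first has $L^2$ norm at most $2Tx$. The second is a martingale with $L^2$ norm at most $\sigma\sqrt{8T}\le3\sigma\sqrt T$. The same bounds hold for $\sum_tc_th_t$, because $\|g_{j-1,t}\|\le2$.

By Lemma 1 and Cauchy–Schwarz, the left sides of (B.2) and (B.3) differ by at most $2a\alpha(2Tx+3\sigma\sqrt T)$. Hence
$$x^2\le\frac{4a^2}{\eta T}+4\eta x^2+8\eta\sigma^2+4a\alpha x+\frac{6a\alpha\sigma}{\sqrt T}.$$

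*Summation.* Substitute $\eta$, and use $1/T\le\alpha^2$, $\alpha\le1/2$ and (7). This gives
$$\frac{x^2}2\le32a^2\alpha^2+\frac{15\alpha^2}{R^2}+4a\alpha x.$$
Since $4a\alpha x\le x^2/4+16a^2\alpha^2$, we obtain $x\le14a_{j-1}\alpha+8\alpha/R$. Summing over $j$ and using $\sum_ja_j\le1/8$ proves the lemma. ∎

## Appendix C: Proof of Lemma 3

Write $\eta=\eta_1$, $x=\|s_1\|_T$ and $H=\eta\sum_t\langle y_{1,t},g_{1,t}\rangle$. For each transcript, the Donsker–Varadhan inequality gives
$$P[r_1H]\le\mathrm{KL}(r_1P\|Q)+\ln Q[e^H]. \tag{C.1}$$
We take the expectation of each term.

By (B.1), the left side has expectation $\eta\sum_t\mathbb E\langle y_{1,t},s_{1,t}\rangle=\eta Tx^2$.

By Lemma 1 and (7),
$$\mathbb E\,\mathrm{KL}(r_1P\|Q)=\mathbb E[r_1\ln r_1]+\mathrm{KL}(P\|Q)\le2K.$$

By (4), the last term of (C.1) equals $\sum_t\ln Q_t[e^{\eta\langle y_{1,t},g_{1,t}\rangle}]$. Condition on the data and the past, and average over $\xi_{1,t}$. Jensen's inequality, Hoeffding's lemma and (2) bound the $t$-th summand by
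$$2\eta^2\sigma_1^2+\ln Q_t\big[e^{\eta\langle s_{1,t},g_{1,t}\rangle}\big]\le2\eta^2\sigma_1^2+\eta\alpha\|s_{1,t}\|+2\eta^2\|s_{1,t}\|^2.$$

Divide by $\eta T$. Since $\eta\le1/4$,
$$x^2\le\frac{2K}{\eta T}+2\eta\sigma_1^2+\alpha x+2\eta x^2\le\frac{17}2\alpha^2+\alpha x+\frac{x^2}2.$$
Thus $x\le(1+\sqrt{18})\alpha\le6\alpha$. ∎

## Appendix D: Proof of Lemma 4

Number the samples device by device. Put the odd indices in $S_1$, and distribute the even indices cyclically among the other groups. Each group is an arithmetic progression with step $p=2$ or $p=2(R-1)$. Thus $m_j\ge n/(2p)$, which gives Assumption 3. A device has at most $1+b/p\le1+2m_j/U$ samples in group $j$.

Let $s^u_{j,t}$ be the contribution of device $u$ to $s_{j,t}$. The device sends $\sqrt{UN_0/A}\;s^u_{j,t}/\sigma_j$ one coordinate at a time, and erased slots are repeated. In either access mode, the sum of the received vectors has noise variance $UN_0/A$ per coordinate. Rescaling it gives (3). Hence
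$$\mathcal E=\frac{UN_0}{(1-q)A}\sum_{j,t}\sigma_j^{-2}\sum_u\mathbb E\|s^u_{j,t}\|^2. \tag{D.1}$$

The joint law of the data and $\Pi$ is invariant under permutations within a group. Therefore
$$\gamma=\mathbb E\langle g_{j,t}(z_i),g_{j,t}(z_{i'})\rangle$$
is the same for all distinct $i,i'\in S_j$. By Cauchy–Schwarz, $\gamma\le\mathbb E\|g_{j,t}(z_i)\|^2$. Expanding $\|s_{j,t}\|^2$ then shows that $\gamma\le\mathbb E\|s_{j,t}\|^2$. Expanding each device's contribution gives
$$\sum_u\mathbb E\|s^u_{j,t}\|^2\le\frac4{m_j}+\frac2U\,\mathbb E\|s_{j,t}\|^2.$$

Now $T/\sigma_1^2=K/\alpha^4$, and $T/\sigma_j^2=4^{1-j}R^{-2}K/\alpha^4$ for $j\ge2$. By (8), the sum in (D.1) is $O\big(K\alpha^{-4}(1/n+\alpha^2/U)\big)$. Substituting $n=Ub$ proves the lemma. ∎

## Appendix E: Proof of Theorem 2

*The instance.* Use $D$ coordinates of the model and ignore the others. Put $\delta=\varepsilon/G$ and $\kappa=10\delta\le1/2$. Let $Q$ be uniform on $\{-1,1\}^D$. For $\theta\in[-\kappa,\kappa]^D$, let $P_\theta$ be the product distribution with mean $\theta$. Then $\mathrm{KL}(P_\theta\|Q)\le\|\theta\|^2\le K$. The loss
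$$f(w,z)=\frac G2\Big(\sqrt{1+\|w\|^2}-\frac{\langle w,z\rangle}{\sqrt D}\Big)$$
is smooth and convex, and it satisfies Assumption 1. With $\hat\theta=\sqrt D\,\hat w/\sqrt{1+\|\hat w\|^2}$, condition (1) becomes
$$\mathbb E_\theta\|\hat\theta-\theta\|^2\le4D\delta^2. \tag{E.1}$$

*Fisher information.* Let $Y$ be any observation that determines $\hat w$, and let $J(\theta)$ be the trace of its Fisher information. The law of $Y$ is a finite mixture with weights polynomial in $\theta$, so the model is regular. For the prior $\prod_k\kappa^{-1}\cos^2(\pi\theta_k/(2\kappa))$, the van Trees inequality [19] states that
$$\mathbb E\|\hat\theta-\theta\|^2\ge\frac{D^2}{\mathbb EJ(\theta)+D\pi^2/\kappa^2}.$$
By (E.1), some $\theta$ therefore has
$$J(\theta)\ge D/(8\delta^2). \tag{E.2}$$

Fix this $\theta$. The score $\psi_i$ of sample $i$ has coordinates $(z_{ik}-\theta_k)/(1-\theta_k^2)$, and
$$J=\mathbb E\Big\|\sum_i\mathbb E[\psi_i\mid Y]\Big\|^2.$$
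For a set $M$ of indices, let $\psi_M=\sum_{i\in M}\psi_i$. Hoeffding's lemma gives $\ln\m\mathbb Ee^{\langle v,\psi_M\rangle}\le|M|\|v\|^2$. Apply the Donsker–Varadhan inequality to the law of $z_M$ given $Y$, and optimize over $v$. This gives
$$\mathbb E\big\|\mathbb E[\psi_M\mid Y]\big\|^2\le4|M|\,I(z_M;Y). \tag{E.3}$$

*Part 1.* Jensen's inequality gives $J\le4nD/3$. Compare this with (E.2).

*Part 2.* Let $Y$ consist of the BS's randomness and all channel outputs. Let $M_u$ index the samples of device $u$, and let $\mathcal E_u$ be its expected energy.

Condition on the data and private randomness of the other devices. These are independent of $z_{M_u}$, so this cannot decrease $I(z_{M_u};Y)$. Compare the law of $Y$ with the law obtained when $u$ stays silent. The chain rule for KL divergence gives
$$I(z_{M_u};Y)\le\frac{(1-q)\mathcal E_u}{2N_0}. \tag{E.4}$$

Next,
$$J\le A\sum_u\mathbb E\big\|\mathbb E[\psi_{M_u}\mid Y]\big\|^2. \tag{E.5}$$
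For $A=U$, this is Cauchy–Schwarz. Under orthogonal access the likelihood factors over devices, so their data remain conditionally independent. The conditional expectation of $\psi_{M_u}$ is then a martingale that starts at zero and changes only in slots assigned to $u$. These martingales are orthogonal, which proves (E.5) for $A=1$.

Equations (E.2)–(E.5) give
$$\sup_P\mathcal E\ge\frac{N_0D}{16(1-q)Ab\delta^2}. \tag{E.6}$$

For the remaining term, draw $\theta$ uniformly from $[-\kappa,\kappa]^D$. By (E.1) and the Gaussian maximum-entropy bound,
$$I(\theta;Y)\ge D\ln(20\delta)-\frac D2\ln(8\pi e\delta^2)\ge\frac D2.$$
In every slot, $(\sum_ux_u)^2\le A\sum_ux_u^2$. Comparison with the law in which all devices are silent gives
$$I(\theta;Y)\le\frac{(1-q)A}{2N_0}\sup_P\mathcal E.$$
Hence $\sup_P\mathcal E\ge N_0D/((1-q)A)$. Together with (E.6), this proves Part 2.

*Part 3.* Take $Y=\hat w$. Privacy, in the limit $\lambda\downarrow1$, and convexity of KL divergence give $I(z_i;Y)\le\mu^2/2$. By (E.3) and Cauchy–Schwarz, $J\le2n^2\mu^2$. Compare this with (E.2). ∎

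## Appendix F: Proof of Theorem 3

Lemmas 1 and 2 do not depend on how $w_t$ is chosen. To establish (1), it therefore suffices to show that $x=\|s_1\|_T\le6\alpha$.

Put $h_t=\langle y_{1,t},g_{1,t}\rangle$ and $c^*=\bar r_1\,dP/dQ\in[0,2B]$. Since $Q[(dP/dQ)^2]\le B$, we have $Q[(c^*-1)^2]\le5B$. Integrate the pointwise regret bound for $c_{1,t}$ against $Q$:
$$\mathbb E\sum_t\big(P[\bar r_1h_t]-Q[c_{1,t}h_t]\big)\le\frac{5B}{2\eta_1}+2\eta_1T(x^2+\sigma_1^2).$$

By (B.1) and the clipping estimate of Appendix B,
$$\mathbb E\sum_tP[\bar r_1h_t]\ge Tx^2-a_1\alpha(2Tx+2\sigma_1\sqrt T).$$
Since (2) holds in mean square and $\xi_{1,t}$ is fresh,
$$\mathbb E\sum_tQ[c_{1,t}h_t]=\sum_t\mathbb E\big\langle s_{1,t},Q[c_{1,t}g_{1,t}]\big\rangle\le T\alpha x.$$
Substituting the parameters gives $x^2/2\le\frac98\alpha x+11\alpha^2$, so $x\le6\alpha$.

It remains to bound the cost of Step 1. All sample weights are at most $4B$. The objective is therefore $4BL$-smooth, has initial gap at most $4B\Delta$, and has stochastic gradients bounded by $4BG$. After $N$ SGD steps of size $\gamma$, a uniformly chosen iterate has expected squared gradient at most
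$$\frac{4B\Delta}{\gamma N}+32\gamma B^3LG^2$$
by the standard descent bound [5]. Optimizing $\gamma$ shows that $N=O(1+B^4L\Delta G^2/\varepsilon^4)$ steps suffice. Each step uses one generator call, at most $T$ gradients and $O(RT)$ vector operations. ∎
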